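\documentclass[11pt]{article}
\usepackage{times, amsfonts, amsmath, amssymb}
\usepackage[margin=1.1in]{geometry}

\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\R{\mathbb{R}}
\def\FF{\mathcal{F}}
\def\LL{\mathcal{L}}
\def\KK{\mathcal{K}}
\def\RR{\mathcal{R}}
\def\EE{\mathcal{A}}
\def\fh{\hat f}
\def\ph{\hat\phi}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Fact}{Fact}

\begin{document}

\title{Confidence bands for a log-concave density by maximum likelihood:\\
a finite sample Wilks inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the likelihood ratio yields finite sample confidence statements about a univariate
log-concave density, with no smoothness assumption. Consider the log-concave densities whose
log-likelihood is within $20\log n+6\log(7/\alpha)$ of the maximum. For every $n\ge 3$ their pointwise
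envelope is a confidence band on the whole line with level at least $1-\alpha$. With $k$ times this
threshold one obtains simultaneous confidence intervals for all functionals that are determined by the cdf and
the density at $k$ points. On the same event, each interval is at most twice as long as the local Hellinger
modulus of its functional at the true density, taken at a radius of order $\sqrt{k\log(n/\alpha)/n}$.
For fixed $k$ and large $n$ the order $k\log n$ of the threshold cannot be reduced. In the plane the
underlying likelihood ratio inequality fails for every polylogarithmic threshold.
\end{abstract}

\section{Introduction}

Log-concavity is one of the few qualitative assumptions on a density under which the method of maximum
likelihood works without modification. A density on the line is log-concave if $f=e^{\phi}$ for a concave
$\phi:\R\to[-\infty,\infty)$. The maximum likelihood estimate (MLE) exists and needs no bandwidth, see
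Walther~(2002). It attains the minimax Hellinger rate $n^{-2/5}$ (Kim and Samworth, 2016) and converges
faster when $\phi$ is piecewise linear (Kim, Guntuboyina and Samworth, 2018). Uniform rates are due to
D\"umbgen and Rufibach~(2009), and pointwise limit laws to Balabdaoui, Rufibach and Wellner~(2009).

In a parametric model the likelihood also measures uncertainty: by Wilks' theorem, the range of a functional over a
level set of the likelihood is an approximate confidence interval. Walther, Ali, Shen and Boyd~(2022) point out
that no confidence band for a log-concave density has been derived from the likelihood, and for this reason they
leave the MLE aside. Following Hengartner and Stark~(1995), they combine the shape constraint with a
goodness-of-fit test; see D\"umbgen~(2003) and Datta, Mukherjee and Sen~(2024) for related bands in regression.
Their band has a finite sample guarantee and is computed from non-convex programs. They show that its width is
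nearly parametric where $\phi$ is linear, and they conjecture that it has the minimax rate where $\phi$ is smooth.

The inference that has been developed from the likelihood in such models is asymptotic and concerns one location at a
time. Banerjee and Wellner~(2001) found a pivotal limit for the likelihood ratio under monotonicity. Doss and
Wellner~(2019) did so for the mode of a log-concave density with $\phi''<0$ at the mode, and they list uniformity in $f$
and the curvature assumption among the open problems. Doss~(2019) conjectured such a limit for the value of a concave
regression function. Deng, Han and Sen~(2020) obtain pointwise intervals from the knots of the MLE under local
smoothness conditions. There are nonasymptotic forms of Wilks' theorem, e.g.\ Boucheron and Massart~(2011) and
Chardon, Pathak and Zhivotovskiy~(2026), but they bound the likelihood ratio at the true parameter, which reflects
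the size of the entire model.

Here we show that the classical recipe is valid for every log-concave density on the line and every $n\ge3$, with an explicit
threshold of order $\log n$. This may be unexpected. The resulting level set of the likelihood has Hellinger radius
$O(\sqrt{\log n/n})$, far below the minimax rate, so one cannot expect it to contain $f$. Nevertheless, for each $x$ it
contains a density that agrees with $f$ at $x$. More generally, agreement at $k$ points costs at most a multiple of
$k\log n$ in log-likelihood, simultaneously for all $k$ and all choices of the points (Theorem~\ref{thm1}). Thus the
threshold depends on the number of constraints and not on the infinite dimensional nuisance parameter.

Theorem~\ref{thm2} is a converse: whatever a density in the level set does at $k$ points is also done by a
density at nearly parametric distance from $f$. Hence the intervals are optimal at each individual density and for each of
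these functionals, up to a factor of order $k\log n$ in the sample size. Two examples delimit these results. At kinks of
$\phi$ the likelihood ratio statistic is really of order $k\log n$ (Theorem~\ref{thm3}), and in the plane it
can be polynomially large for a single point (Theorem~\ref{thm4}).

\section{Constructing a confidence band from the likelihood}

Let $\FF$ be the set of log-concave densities on $\R$ and let $X_1,\ldots,X_n$, $n\ge3$, be i.i.d.\ from
$f=e^\phi\in\FF$. Capital letters $F,G,P$ denote both the cdf and the measure of densities $f,g,p$, and $F_n$
is the empirical distribution. We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and ${\rm KL}(f,g)=\int f\log (f/g)$.

We use the following properties of the MLE $\fh=e^{\ph}$, see D\"umbgen and Rufibach~(2009). The function $\ph$ maximizes
$$
\Psi_n(\gamma):=\sum_{i=1}^n\gamma(X_i)-n\int e^{\gamma}
$$
over all concave $\gamma$. It is continuous and piecewise linear on $[X_{(1)},X_{(n)}]$ and equals $-\infty$ elsewhere.
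Its {\em knots} are $X_{(1)}$, $X_{(n)}$ and the points where its slope changes. If $\Delta$ is bounded on $[X_{(1)},X_{(n)}]$
and $\ph+\lambda\Delta$ is concave there for some $\lambda>0$, then differentiating $\Psi_n$ gives
\begin{equation}\label{kkt}
\int\Delta\,dF_n\ \le\ \int\Delta\,\fh .
\end{equation}

Define the log-likelihood ratio, its level sets, and the Kullback--Leibler balls about the MLE by
\begin{gather*}
\Lambda_n(g):=\sum_{i=1}^n\log\frac{\fh(X_i)}{g(X_i)},\\
\LL_n(\tau):=\{g\in\FF:\ \Lambda_n(g)\le\tau\},\qquad
\KK_n(\tau):=\{g\in\FF:\ {\rm KL}(\fh,g)\le\tau/n\}.
\end{gather*}
Taking $\Delta=\log g-\ph$ in (\ref{kkt}) shows
\begin{equation}\label{LK}
\Lambda_n(g)\ \ge\ n\,{\rm KL}(\fh,g)\ \ge\ n\,h^2(\fh,g),\qquad\mbox{so that }\ \LL_n(\tau)\subset\KK_n(\tau).
\end{equation}
For $\alpha\in(0,1)$ the threshold and the band are
\begin{equation}\label{band}
\tau_n:=20\log n+6\log\frac7\alpha,\qquad
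\hat\ell(x):=\inf_{g\in\LL_n(\tau_n)}g(x),\qquad
\hat u(x):=\sup_{g\in\LL_n(\tau_n)}g(x).
\end{equation}
To prove coverage we have to alter $\fh$ so that it agrees with $f$ at prescribed points and loses little likelihood.
The next two subsections provide the alteration and the bound on the loss.

\subsection{Splicing two log-concave functions}

Let $g,p\in\FF$. We say that $g$ {\em matches} $p$ at $x$ if $G(x)=P(x)$, $g(x)=p(x)$ and, in case $p(x)>0$,
every line that supports $\log p$ at $x$ also supports $\log g$ at $x$. We call a function {\em unimodal} on an interval if
its upper level sets are intervals.

\begin{Lemma}\label{splice}
Let $p\in\FF$, let $\Omega$ be the interior of its support, and let $q$ be an integrable log-concave function that is positive
on $\Omega$. For any $k\ge1$ and $x_1,\ldots,x_k\in\R$ there is a $g\in\FF$ which matches $p$ at $x_1,\ldots,x_k$, is positive on
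$\Omega$, vanishes outside its closure, and has the following properties.
\begin{itemize}
\item[(i)] $\Omega$ can be partitioned into at most $2k$ intervals on each of which $q/g$ is unimodal, and into at most $4k$
intervals on each of which $\log(g/q)$ is convex.
\item[(ii)] $\int_\Omega(q/g)^\beta\,p\ \le\ \int_\Omega(q/g)^\beta\,g$ for $0<\beta\le1$.
\item[(iii)] If $q\le Bp$ on $\Omega$ for a constant $B$, then $g$ can be chosen with $q\le Bg$ on $\Omega$.
\end{itemize}
\end{Lemma}

The ratio $q/p$ may oscillate arbitrarily often, whereas $q/g$ has only $2k$ modes. Moreover, if $q$ is a density then (ii)
with $\beta=1$ says that $q/g$ has mean at most one under $p$. So $q/g$ behaves like a likelihood ratio for testing $p$,
although its denominator is not $p$. Inequalities of this form are familiar from reverse information projections, see
Gr\"unwald, de Heide and Koolen~(2024). We construct $g$ explicitly in order to have (i) as well.

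\subsection{A bound for likelihood ratios with few modes}

Set
$$
B:=\frac{18\,n^2}{e\,\alpha},\qquad \kappa_n:=10\log n+\log\frac{288}{\alpha^3},\qquad\mbox{so that }\ 2\kappa_n<\tau_n .
$$
Let $\RR_m$ be the set of functions $r:\R\to[0,B]$ for which $\R$ can be partitioned into at most $m$ intervals on each of which $r$
is unimodal.

\begin{Lemma}\label{pivot}
For every $f\in\FF$ and $n\ge3$ there is an event $\EE_n(\alpha)$ of probability at least $1-\alpha$ on which $\fh\le Bf$ and
\begin{equation}\label{modes}
\sum_{i=1}^n\log r(X_i)-n\int(r-1)f\ \le\ m\kappa_n\qquad\mbox{for all }m\ge1\mbox{ and }r\in\RR_m .
\end{equation}
\end{Lemma}

The proof reduces (\ref{modes}) to monotone likelihood ratios for uniform spacings and treats these through the faces of a convex
minorant, as Groeneboom and Pyke~(1983) did. Bounding the complexity of convex or unimodal functions by that of monotone
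ones is a device from least squares regression, see Bellec~(2018).

\subsection{Confidence bands and confidence intervals}

Applying Lemma~\ref{splice} with $p=f$ and with $q$ close to $\fh$ leads to the main result.

\begin{Theorem}\label{thm1}
Let $f\in\FF$, $n\ge3$ and $\alpha\in(0,1)$. On the event $\EE_n(\alpha)$, for every $k\ge1$ and all $x_1,\ldots,x_k\in\R$ there is a
$g\in\FF$ that matches $f$ at $x_1,\ldots,x_k$ and satisfies
$$
\Lambda_n(g)\ \le\ k\tau_n .
$$
In particular, the band (\ref{band}) satisfies
$$
\Pr_f\left\{\hat\ell(x)\le f(x)\le\hat u(x)\ \mbox{ for all }x\in\R\right\}\ \ge\ 1-\alpha .
$$
\end{Theorem}

Call $T:\FF\to\R$ a {\em $k$-point functional} if for every $p\in\FF$ there are $k$ points, which may depend on $p$, such that
$T(g)=T(p)$ whenever $g$ matches $p$ at these points. Examples with $k=1$ are the density, the cdf and the hazard rate at a point,
a quantile, and the density at a quantile. Examples with $k=2$ are the probability of an interval and the interquartile range.
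Let $\hat I_T$ be the smallest closed interval that contains $\{T(g):g\in\LL_n(k\tau_n)\}$. Theorem~\ref{thm1} gives
\begin{equation}\label{simult}
\Pr_f\left\{T(f)\in\hat I_T\ \mbox{ for all $k$ and all $k$-point functionals }T\right\}\ \ge\ 1-\alpha .
\end{equation}

{\bf Remarks: 1.} Since (\ref{simult}) is simultaneous, the functional may be chosen after looking at the data.

{\bf 2.} Matching preserves supporting lines. Hence on the same event every mode of $f$ is a mode of some $g\in\LL_n(\tau_n)$, and
every supergradient of $\log f$ at $x$ is a supergradient of $\log g$ at $x$ for some $g\in\LL_n(\tau_n)$.

{\bf 3.} By (\ref{LK}) the coverage statements remain true with $\KK_n$ in place of $\LL_n$, and the bounds on the width in
Section~\ref{perf} are proved for $\KK_n$. This version of the band depends on the data only through $\fh$ and $n$.

\section{Solving the optimization problem}

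A slight enlargement of the band can be computed by convex programming. Drop the normalization and consider
\begin{equation}\label{opt}
\mbox{minimize or maximize }\ \gamma(x)\qquad\mbox{subject to }\ \gamma\mbox{ concave},\quad
\Psi_n(\gamma)\ge\Psi_n(\ph)-\tau_n .
\end{equation}
The feasible set is convex because $\Psi_n$ is concave. Suppose we replace $\gamma$ by its linear interpolant at $X_1,\ldots,X_n,x$,
set to $-\infty$ outside the range of these points. This preserves $\gamma(x)$ and does not decrease $\Psi_n$. So (\ref{opt}) has
$n+1$ variables, a linear objective, linear constraints for concavity, and one smooth convex constraint.

For $g\in\FF$ and $s>0$ we have $\Psi_n(\ph)-\Psi_n(\log(sg))=\Lambda_n(g)+n(s-1-\log s)$. Hence the logarithm of every member of $\LL_n(\tau_n)$ is
feasible, so coverage is retained. Conversely, every feasible $\gamma$ has the form $\log (sg)$ with $g\in\LL_n(\tau_n)$ and
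$s-1-\log s\le\tau_n/n$. So the band obtained from (\ref{opt}) differs from (\ref{band}) by a factor $1+O(\sqrt{\tau_n/n})$.

\section{Statistical performance}\label{perf}

The width of the intervals is controlled by a second use of Lemma~\ref{splice}, with the roles of the truth and the candidate exchanged.

\begin{Theorem}\label{thm2}
Let $f\in\FF$, $n\ge3$ and $\alpha\in(0,1)$. On the event $\EE_n(\alpha)$, for every $\tau\ge0$, $p\in\KK_n(\tau)$, $k\ge1$ and
$x_1,\ldots,x_k\in\R$ there is a $g\in\FF$ that matches $p$ at $x_1,\ldots,x_k$ and satisfies
$$
h^2(g,f)\ \le\ \frac{\tau+24\,k\tau_n}{n}.
$$
\end{Theorem}

The natural benchmark for the length of an interval is the local modulus of continuity
$$
\omega_T(f,\epsilon):=\sup\bigl\{|T(g)-T(f)|:\ g\in\FF,\ h(g,f)\le\epsilon\bigr\},
$$
see Donoho and Liu~(1991) and Cai, Low and Xia~(2013). Theorems~\ref{thm1} and~\ref{thm2} immediately give:

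\begin{Corollary}\label{cor1}
On $\EE_n(\alpha)$, for all $k$ and all $k$-point functionals $T$,
$$
T(f)\in\hat I_T\qquad\mbox{and}\qquad{\rm length}(\hat I_T)\ \le\ 2\,\omega_T\Bigl(f,\,5\sqrt{k\tau_n/n}\Bigr).
$$
\end{Corollary}

The usual two-point argument shows that this is nearly best possible. Let $\alpha<1/4$ and consider any confidence interval for $T$
that uses $N$ observations and has level $1-\alpha$ on $\FF$. The total variation distance between the laws of samples from $f$ and
from $g$ is at most $\sqrt N\,h(g,f)$. So under $f$ the interval contains both $T(f)$ and $T(g)$ with probability at least
$1-2\alpha-\sqrt N\,h(g,f)$. If $N\le n/(100k\tau_n)$, then its expected length under $f$ is therefore at least
$$
\bigl(\tfrac12-2\alpha\bigr)\,\omega_T\Bigl(f,\,5\sqrt{k\tau_n/n}\Bigr),
$$
even if it was designed for this particular $f$ and $T$. The comparison holds in the tails, at kinks and at the boundary
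of the support alike. In the interior of the support it yields the following rates.

\begin{Corollary}\label{cor2}
Let $I$ be a compact interval in the interior of the support of $f\in\FF$. Suppose that $\log f$ is H\"older of order
$\beta\in[1,2]$ on a neighborhood of $I$, which is always true for $\beta=1$. Then there is a $C=C(f,I,\beta)$ such that for
fixed $\alpha$ and all large $n$, on $\EE_n(\alpha)$,
$$
\sup_{x\in I}\bigl(\hat u(x)-\hat\ell(x)\bigr)\ \le\ C\,(\tau_n/n)^{\beta/(2\beta+1)} .
$$
If $\log f$ is linear on a neighborhood of $I$, then the bound holds with the exponent $1/2$.
\end{Corollary}

Thus the likelihood band has the rate $(\log n/n)^{2/5}$ for smooth densities, which is the property that Walther et al.~(2022)
conjecture for their band. On linear pieces their rate $\sqrt{\log\log n/n}$ is slightly better than ours.

\section{Two examples}

In a regular parametric model the threshold for $k$ constraints is of order $k$. The additional factor $\log n$ in Theorem~\ref{thm1} is
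needed even if the points are fixed in advance and only the values of the density are constrained.

\begin{Theorem}\label{thm3}
Let $f\in\FF$ and let $x_1<\ldots<x_k$ be interior points of its support. Suppose that $\log f$ has a kink at each $x_j$ and is linear on
an interval on either side of it. Then with probability tending to one as $n\to\infty$, every $g\in\FF$ with $g(x_j)=f(x_j)$, $j=1,\ldots,k$, satisfies
$$
\Lambda_n(g)\ \ge\ 10^{-4}\,k\log n .
$$
\end{Theorem}

For instance, for data from the Laplace density the likelihood ratio test of the true hypothesis $f(0)=1/2$ rejects with probability tending to
one if its critical value is $o(\log n)$. The reason is that the two sides of a kink can be fitted almost separately, and fixing the
value at the kink prevents this on about $\log n$ scales. In the plane a point can have many sides, and this has a much larger effect.
In the next theorem $\Lambda_n$ is formed with the bivariate log-concave MLE.

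\begin{Theorem}\label{thm4}
There are $c>0$ and everywhere positive log-concave densities $f_n$ on $\R^2$ with the following property. For $n$ observations from $f_n$, with
probability tending to one, every log-concave density $g$ on $\R^2$ with $g(0)=f_n(0)$ satisfies
$$
\Lambda_n(g)\ \ge\ c\,n^{1/40}.
$$
\end{Theorem}

\section{Discussion}

On the line, the likelihood that defines the log-concave MLE also provides its error bars. Its level sets give bands and intervals that
are valid in finite samples, simultaneous over all $k$-point functionals, and nearly optimal at every density. Theorem~\ref{thm4} shows that this
calibration does not carry over to the plane, which supports the use of goodness-of-fit constructions such as that of Walther et al.~(2022) there.

The constants in $\tau_n$ were chosen to keep the proof short. We have made no numerical comparison, and we expect the band to be conservative at
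moderate sample sizes. The smallest valid multiple of $\log n$ remains unknown. Our results also do not cover functionals such as the variance or the
entropy, which are not determined by finitely many points.

\section{Proofs}

We ignore the null event on which the observations are not distinct interior points of the support of $f$.

\subsection{Proof of Lemma~\ref{splice}}

In this proof $\phi:=\log p$ and $\psi:=\log q$. The points $x_j\in\Omega$ divide $\Omega$ into open intervals, which we call cells. An endpoint of a
cell is {\em tied} if it is one of the $x_j$ and $p$ is positive there. Otherwise it is {\em free}. We first construct $\gamma=\log g$ on a single cell
$I=(a,b)$.
\medskip

\noindent{\bf Step 1: A family of candidates.} Fix $c\in\R$. Let $m_c:=\min(\phi,\psi+c)$ on $I$ and $m_c:=\phi$ at tied endpoints. Let $H$ be the least concave
majorant of $m_c$ on this domain. Then $m_c\le H\le\phi$ since $\phi$ is concave. If $a$ is tied, let
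$$
L_a(y):=\phi(a)+\sigma_c\,(y-a),\qquad\sigma_c:=\sup_{y>a}\frac{m_c(y)-\phi(a)}{y-a}\ \le\ \phi'(a+)\ \le\ \infty ,
$$
which is the tangent to $H$ at $a$. If $a$ is free or $\sigma_c=\infty$, then $L_a:=+\infty$ on $I$. Define $L_b$ symmetrically.
The function $m_c$ is concave on $I$, so forming $H$ only adds tangent segments that start at the tied endpoints. Thus there are $a\le s\le t\le b$ with
$$
H=L_a\mbox{ on }(a,s),\qquad H=m_c\mbox{ on }(s,t),\qquad H=L_b\mbox{ on }(t,b).
$$
Define
$$
\gamma_c:=\max\bigl\{H,\ \min(\psi+c,L_a,L_b)\bigr\}\ \mbox{ on }I,\qquad\gamma_c:=\phi\ \mbox{ at tied endpoints}.
$$
This function is continuous on $I$ and nondecreasing in $c$, and on $I$
\begin{equation}\label{sandwich}
\min(\phi,\psi+c)\le\gamma_c\le\max(\phi,\psi+c),\qquad H\le\gamma_c\le\min(L_a,L_b).
\end{equation}
It equals $L_a$ on $(a,s)$ and $L_b$ on $(t,b)$. On $(s,t)$ it equals $\min(\psi+c,L_a,L_b)$, because $H\le\psi+c$ there. So it is concave on each of the three pieces.
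At a junction inside $I$ it touches one of its majorants $L_a,L_b$. Hence $\gamma_c$ is concave on $I$. Concavity extends to a tied endpoint $a$ since
$\gamma_c(a+)\ge H(a+)\ge\phi(a)$. As $\sigma_c\le\phi'(a+)$, the function $\gamma_c$ lies below every line that supports $\phi$ at $a$. The same holds at $b$.

If $L_a$ is finite and $s<t$, then $\min(\psi+c,L_b)-L_a$ is concave on $(s,t)$ with a nonnegative limit at $s$. So the part of $(s,t)$ where $\gamma_c=L_a$ is
an initial segment. Likewise the part where $\gamma_c=L_b$ is a final segment, and $\gamma_c=\psi+c$ in between. Therefore $\gamma=\gamma_c$ has the following shape:
there are $a\le s'\le t'\le b$, with $s'=a$ if $a$ is free and $t'=b$ if $b$ is free, such that
\begin{equation}\label{shape}
\gamma-\psi\ \mbox{ is convex on }(a,s'),\mbox{ constant on }(s',t'),\mbox{ and convex on }(t',b).
\end{equation}

\noindent{\bf Step 2: $\gamma_c(y)$ is continuous in $c$.} The function $H(y)$ is 1-Lipschitz in $c$. By symmetry it remains to treat $A_c:=\min(\psi+c,L_a)$ when $a$ is tied.
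As a supremum of continuous nondecreasing functions, $\sigma_c$ is left-continuous, and so is $A_c(y)$. For right-continuity there are three cases.

If $\psi(a+)+c<\phi(a)$, then the quotients that define $\sigma_{c'}$ tend to $-\infty$ as $y\downarrow a$, uniformly for $c'$ near $c$. The supremum can then be
restricted to $y$ bounded away from $a$, so it is Lipschitz in $c'$ near $c$. If $\sigma_c=\phi'(a+)$, then $\sigma_{c'}=\sigma_c$ for all $c'>c$.
In the remaining case $\psi(a+)+c\ge\phi(a)$ and $\sigma_c<\phi'(a+)$. Then $\phi>L_a\ge m_c$ just to the right of $a$, so $\psi+c\le L_a$ there. The concave function
$\psi+c-L_a$ therefore has limit $0$ at $a$ and is nonpositive on all of $I$. Hence $\psi+c=A_c\le A_{c'}\le\psi+c'$ for $c'>c$.
\medskip

\noindent{\bf Step 3: Matching the mass.} By Step 2 and dominated convergence, $\mu(c):=\int_Ie^{\gamma_c}$ is continuous and nondecreasing. By (\ref{sandwich}),
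$\mu(-\infty)\le P(I)\le\mu(+\infty)$. If $\mu(c)=P(I)$ for some real $c$, then we set $\gamma:=\gamma_c$.

Otherwise $\mu(c)\to P(I)$ as $c\to+\infty$ or as $c\to-\infty$. The corresponding monotone limit of $\gamma_c$ is concave, lies on one side of $\phi$ by (\ref{sandwich}),
and has the same mass. So it equals $\phi$ on $I$, and we set $\gamma:=\phi$. It inherits (\ref{shape}), as one sees along a sequence for which $s'$ and $t'$ converge in $[a,b]$.
It also trivially lies between $\phi$ and $\psi+c$ for every $c$.

If $q\le Bp$, then (\ref{sandwich}) gives $\mu(-\log B)\le P(I)$. So in either case we may take $c\ge-\log B$, and then $e^\gamma\ge\min(p,e^cq)\ge q/B$. This will give (iii).
\medskip

\noindent{\bf Step 4: Joining the cells.} Let $g:=e^\gamma$ on the cells and their tied endpoints, and $g:=0$ elsewhere. At a point $x_j\in\Omega$ the function $\phi$ has a supporting line.
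On both adjacent cells $\gamma$ is concave and lies below this line, with equality at $x_j$. So $\gamma$ is continuous at $x_j$ and its slope does not increase there.
Hence $g$ is log-concave. It has the same mass as $p$ on each cell, so $g\in\FF$ and $g$ matches $p$ at every $x_j$.

A unimodal function stays unimodal if it is extended continuously by a constant. So by (\ref{shape}) a cell with $j\in\{1,2\}$ tied endpoints splits into $j$ intervals on which $q/g$ is
unimodal, and into $j+1\le2j$ intervals on which $\log(g/q)$ is convex. The numbers $j$ add up to at most $2k$. A cell without tied endpoints is all of $\Omega$, and then $q/g$ is constant.
This proves (i).

On each cell $g$ lies between $p$ and $e^cq$. Thus $p>g$ implies $q/g\le e^{-c}$, and $p<g$ implies $q/g\ge e^{-c}$. Therefore
$$
(q/g)^\beta\,p\ \le\ (q/g)^\beta\,g+e^{-c\beta}(p-g).
$$
The last term integrates to zero over the cell, and (ii) follows. $\Box$

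\subsection{Proof of Lemma~\ref{pivot}}

Let $U_i:=F(X_{(i)})$. These are uniform order statistics.
\medskip

\noindent{\bf The bound $\fh\le Bf$.} Let $M=\fh(x_0)$ be the maximum of $\fh$. By (\ref{kkt}) with $\Delta=\log M-\ph$, concavity, and integration by parts over $[X_{(1)},X_{(n)}]$,
$$
\frac1n\sum_{i=1}^n\bigl(\log M-\ph(X_i)\bigr)\ \le\ \int\bigl(\ph(x_0)-\ph\bigr)\fh\ \le\ \int(x_0-y)\,\fh'(y)\,dy\ \le\ 1 .
$$
So $\ph\ge\log M-n$ at $X_{(1)}$ and $X_{(n)}$, and concavity gives $1\ge M(X_{(n)}-X_{(1)})(1-e^{-n})/n$. Next, $X_{(n)}-X_{(1)}\ge(U_n-U_1)/\|f\|_\infty$. For log-concave $f$ the
ratio $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing, whence $f\ge\|f\|_\infty\min(F,1-F)$. Together these inequalities yield
$$
\fh\ \le\ \frac{n}{(1-e^{-n})V}\,f,\qquad V:=(U_n-U_1)\min(U_1,1-U_n).
$$
The pair $(U_1,U_n-U_1)$ has density $n(n-1)z^{n-2}$ at $(u,z)$ in the unit simplex. By symmetry, $\Pr(V<v)\le2v\,n(n-1)/(n-2)\le4nv$. Hence $\fh\le Bf$ fails with probability at most
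$4n^2/((1-e^{-3})B)<2\alpha/3$.
\medskip

\noindent{\bf Monotone sequences.} For i.i.d.\ standard exponential $E_1,\ldots,E_j$ let
$$
T_j:=\sup_{\sigma_1\ge\ldots\ge\sigma_j>0}\ \sum_{i=1}^j\bigl(\log\sigma_i-(\sigma_i-1)E_i\bigr),\qquad T_0:=0 .
$$
At the optimum the $1/\sigma_i$ are the slopes of the greatest convex minorant of the partial sums of the $E_i$, see Ch.~1 in Robertson, Wright and Dykstra~(1988). So
$T_j=\sum_K|K|(\bar E_K-1-\log\bar E_K)$, where $K$ runs over the faces of the minorant and $\bar E_K$ is the mean of the $E_i$ in $K$. We use the following result, which goes back to
Spitzer~(1956); see Abramson and Pitman~(2011).

\begin{Fact}
For a random walk with $j$ i.i.d.\ continuous increments, the unordered collection of the lengths and increments of the faces of the greatest convex minorant has the following law.
The lengths are the cycle lengths of a uniform random permutation of $j$ elements. Given the lengths, the increments are independent sums of that many steps.
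\end{Fact}

If $\bar E$ is the mean of $l$ standard exponentials, then Stirling's formula with remainder gives
$$
\Ex\exp\Bigl(\frac l2(\bar E-1-\log\bar E)\Bigr)=\frac{l^l\,e^{-l/2}\,\Gamma(l/2)}{(l/2)^{l/2}\,\Gamma(l)}\ \le\ \sqrt2\,e^{1/(6l)}\ <\ 2 .
$$
The number $C_j$ of cycles satisfies $\Ex\,2^{C_j}=j+1$. Thus
\begin{equation}\label{mgf}
\Ex\,e^{T_j/2}\ \le\ j+1 .
\end{equation}
By symmetry the same holds if the $\sigma_i$ are required to be nondecreasing.
\medskip

\noindent{\bf Proof of (\ref{modes}).} Put $U_0:=0$ and $U_{n+1}:=1$. Let $S$ be an auxiliary Gamma$(n+1)$ variable independent of the data. Then $E_i:=S(U_{i+1}-U_i)$, $i=0,\ldots,n$, are i.i.d.\ standard
exponential with sum $S$.

Let $r\in\RR_m$. We may assume that all $r(X_i)$ are positive and, after decreasing $m$, that the partition for $r$ divides the observations into exactly $m$ nonempty groups.
Call $i$ {\em inner} if $X_{(i)}$ and $X_{(i+1)}$ belong to the same group. The other $m+1$ indices in $\{0,\ldots,n\}$ are {\em outer}. For inner $i$ let
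$s_i:=\min(r(X_{(i)}),r(X_{(i+1)}))$. By unimodality $r\ge s_i$ on $[X_{(i)},X_{(i+1)}]$. Within a group, the $s_i$ are the values of $r$ at the observations with one largest value removed, and they
form a nondecreasing string followed by a nonincreasing one. With $\sigma_i:=ns_i/S$, the left side of (\ref{modes}) is therefore at most
$$
m\log B+\sum_{i\ {\rm inner}}(\log\sigma_i-\sigma_iE_i)+(n-m)\log\frac Sn+n .
$$
Since $(n-m)\log(S/n)\le S-(n-m)$, this is at most
$$
m\log(eB)+\sum_{i\ {\rm inner}}\bigl(\log\sigma_i-(\sigma_i-1)E_i\bigr)+\sum_{i\ {\rm outer}}E_i\ \le\ m\log(eB)+W_m .
$$
Here $W_m$ is the supremum of the two sums over all lengths $j_1,\ldots,j_{2m}\ge0$ of the strings, which add up to $n-m$, and over all monotone values on the strings.

For given lengths, the strings and the outer indices involve disjoint sets of the $E_i$. So (\ref{mgf}) and $\Ex\,e^{E_i/2}=2$ give
$$
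\Ex\,e^{W_m/2}\ \le\ 2^{m+1}\sum_{j_1+\ldots+j_{2m}=n-m}\ \prod_{l=1}^{2m}(j_l+1)\ =\ 2^{m+1}\prod_{i=1}^{4m-1}\frac{n-m+i}{i},
$$
because the sum is the coefficient of $z^{n-m}$ in $(1-z)^{-4m}$. As $n-m+i\le n(i+1)/2$, the last product is at most $4m(n/2)^{4m-1}$. Hence $\Ex\,e^{W_m/2}\le8m\,8^{-m}n^{4m}$, and Markov's inequality yields
$$
\Pr\Bigl\{W_m>8m\log n+2\log\frac4\alpha\ \mbox{ for some }m\le n\Bigr\}\ \le\ \frac\alpha4\sum_{m\ge1}8m\,8^{-m}\ =\ \frac{16\alpha}{49}\ <\ \frac\alpha3 .
$$
The lemma follows since $\log(eB)+8\log n+2\log(4/\alpha)=\kappa_n$. $\Box$

\subsection{Proof of Theorem~\ref{thm1}}

Extend $\ph$ continuously from $[X_{(1)},X_{(n)}]$ to a function $\ph_N$ on $\R$ with slope $N$ on the left and slope $-N$ on the right. For large $N$ it is concave. Let $q:=\min(e^{\ph_N},Bf)$.
This function is log-concave and positive in the interior of the support of $f$. On $\EE_n(\alpha)$ it equals $\fh$ on $[X_{(1)},X_{(n)}]$, and $\int q\to1$ as $N\to\infty$.

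Let $g$ be given by Lemma~\ref{splice} with $p=f$. Set $r:=q/g$ on $\Omega$ and $r:=0$ elsewhere. Then $r\in\RR_{2k}$ by (i) and (iii), and $\int rf\le\int q$ by (ii). So (\ref{modes}) gives
$$
\Lambda_n(g)=\sum_{i=1}^n\log r(X_i)\ \le\ 2k\kappa_n+n\Bigl(\int q-1\Bigr),
$$
which is less than $k\tau_n$ for large $N$. $\Box$

\subsection{Proof of Theorem~\ref{thm2}}

We first transfer (\ref{modes}) from the empirical distribution to the MLE. This plays the role that Marshall's inequality plays in Kim, Guntuboyina and Samworth~(2018).
Write $D:=(X_{(1)},X_{(n)})$.

\begin{Lemma}\label{marshall}
Let $w:D\to\R$ be bounded, and convex on each of $m$ intervals that partition $D$. Then on $\EE_n(\alpha)$
$$
\int_Dw\fh-\int_De^wf+1\ \le\ \frac{12\,m\kappa_n}{n}.
$$
\end{Lemma}

\noindent{\bf Proof:} For $y\in D$ the function $z\mapsto z\fh(y)-e^zf(y)$ is concave and is maximal at $z=(\ph-\phi)(y)\le\log B$. So neither of the following two changes decreases the left side.
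First replace $w$ by $\min(w,\log B)$, which has at most $3m$ convex pieces. Then, on each open interval between consecutive knots that contains a breakpoint of these pieces, replace $w$ by $\ph-\phi$, which
is convex there.

Now $w\le\log B$, and at most $6m-2$ knots cut $D$ into open intervals on which $w$ is convex. At these knots and at the endpoints of $D$, redefine $w$ as the largest of its one-sided limits. Then $\bar D$
splits into at most $12m$ intervals on which $w$ is monotone, so $r:=e^w1_{\bar D}\in\RR_{12m}$.

Moreover, $w$ is convex on each closed interval between consecutive knots. The same is true of its linear interpolant $w_j$ on a finite grid that contains the knots. Since the slope of $\ph$ drops strictly at each
interior knot, $\ph-\lambda w_j$ is concave for small $\lambda>0$. So (\ref{kkt}) gives $\int w_j\fh\le\int w_j\,dF_n$. As the mesh tends to zero, $w_j\to w$ boundedly at every point of $\bar D$. Hence
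$\int w\fh\le n^{-1}\sum_i\log r(X_i)$, and (\ref{modes}) completes the proof. $\Box$
\medskip

To prove the theorem, let $\log q(y):=\sup_z\{\phi(z)-N|y-z|\}$. For large $N$ the function $q$ is log-concave, integrable and positive on $\R$. It satisfies $q\ge f$, and $\int(q-f)\to0$ as $N\to\infty$ by dominated
convergence, since $f$ has exponential tails. Let $p\in\KK_n(\tau)$ and let $g$ be given by Lemma~\ref{splice} for this $p$ and $q$. We have $D\subset\Omega$ because ${\rm KL}(\fh,p)$ is finite. Set
$$
w:=\tfrac12\log(g/q)\ \mbox{ on }D,\qquad\rho:=\int\sqrt{gq}.
$$
By (i), $w$ has at most $4k$ convex pieces. It is therefore bounded below, and it is bounded above since $g$ is bounded. The inequality $\log z\ge1-1/z$ and (ii) with $\beta=1/2$ give
$$
\frac\tau n+\int_Dw\fh\ \ge\ \int_D\fh\,\log\frac{\fh}{pe^{-w}}\ \ge\ 1-\int_Dpe^{-w}\ \ge\ 1-\rho .
$$
On the other hand $e^wf\le\sqrt{gq}$, so Lemma~\ref{marshall} gives $\int_Dw\fh\le\rho-1+48k\kappa_n/n$. Hence $2(1-\rho)\le(\tau+48k\kappa_n)/n$. Finally, by the Cauchy--Schwarz inequality,
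$$
h^2(g,f)=2-2\int\sqrt{gf}\ \le\ 2(1-\rho)+2\Bigl(\int(q-f)\Bigr)^{1/2}.
$$
Since $48\kappa_n<24\tau_n$, the claim follows by taking $N$ large. $\Box$

\subsection{Proof of Corollary~\ref{cor2}}

The following elementary bound is of the type used by D\"umbgen and Rufibach~(2009).

\begin{Lemma}\label{point}
Suppose that on $[x-\delta,x+\delta]$ we have $f\ge c_0>0$ and $|\phi-L|\le\eta$ for a linear function $L$. If $g\in\FF$ and $\epsilon:=h(g,f)/\sqrt{c_0\delta}\le1/4$, then
$|\log g(x)-\phi(x)|\le3\eta+16\epsilon$.
\end{Lemma}

\noindent{\bf Proof:} Each of the intervals $[x-\delta,x-3\delta/4]$, $[x-\delta/4,x]$ and $[x,x+\delta/4]$ contains a point where $|\sqrt{g/f}-1|\le2\epsilon$. At these three points the concave function
$u:=\log g-L$ satisfies $|u|\le\eta':=\eta+8\epsilon$. Interpolating between the last two gives $u(x)\ge-\eta'$, and extrapolating from the first two gives $u(x)\le2\eta'$. $\Box$
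\medskip

By Theorem~\ref{thm2}, every value $p(x)$ with $p\in\KK_n(\tau_n)$ equals $g(x)$ for some $g\in\FF$ with $h(g,f)\le5\sqrt{\tau_n/n}$. Apply Lemma~\ref{point} with $\delta=(\tau_n/n)^{1/(2\beta+1)}$ and
$\eta=O(\delta^\beta)$. In the linear case take $\delta$ fixed and $\eta=0$. $\Box$

\subsection{Proof of Theorem~\ref{thm3}}

We work on $\EE_n(1/n)$. It suffices to consider $g=e^\gamma\in\LL_n(k\log n)$ with $g(x_j)=f(x_j)$ for all $j$, and all estimates below are uniform in such $g$. Every concave $\gamma^*$ satisfies
\begin{equation}\label{gain}
\Lambda_n(g)\ \ge\ \Psi_n(\gamma^*)-\Psi_n(\gamma).
\end{equation}
We will change $\gamma$ in a shrinking neighborhood of one kink so that it stays concave and $\Psi_n$ increases by at least $10^{-4}\log n$. For large $n$ these changes can be made at all $k$ kinks at once, and the gains add up.

Let the kink be at $0$, with slope $s_-$ on $[-2\rho,0]$ and slope $s_+<s_-$ on $[0,2\rho]$. Put $w:=n^{-1/4}$. By Theorem~\ref{thm2} and Lemma~\ref{point}, $g\to f$ uniformly near $0$,
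$(\gamma-\phi)(\pm w)=o(w)$, and $(\gamma-\phi)(\rho)=O(\sqrt{\log n/n})$. As $\gamma-\phi$ is concave on $[0,\rho]$ and vanishes at $0$,
\begin{equation}\label{below}
g-f\ \ge\ -C\sqrt{\log n/n}\quad\mbox{on }[0,\rho].
\end{equation}
Further, uniformly over intervals $J\subset[-w,w]$,
\begin{equation}\label{small}
|F_n(J)-G(J)|=O\bigl(\sqrt{w\log n/n}\bigr).
\end{equation}
For $G(J)-F(J)$ this bound follows from Theorem~\ref{thm2} with two points. For $F_n(J)-F(J)$ it follows from (\ref{modes}) with $r=\exp(\pm\lambda1_J)$ and $\lambda=\sqrt{\log n/(nw)}$.
\medskip

\noindent{\bf The perturbation.} Let $\delta_i=2^{-i}$ run through the $M\sim\frac1{20}\log_2n$ dyadic scales in $[n^{-1/10},n^{-1/20}]$, and set
$$
b_i(y):=\frac{(1-y/\delta_i)_+}{\sqrt{f(0)\delta_i/3}},\qquad Z_i:=-\sqrt n\int_0^\infty b_i\,d(F_n-F),\qquad v:=-\frac1{18\sqrt n}\sum_{i:\,Z_i\ge1}b_i .
$$
The function $v$ is concave and nonpositive, and it vanishes to the right of $n^{-1/20}$. On $(-\infty,w]$ it is linear with slope $o(1)$, and on $[-w,w]$ it is $O(n^{-9/20})$.

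The matrix with entries $f(0)\int_0^\infty b_ib_l$ has unit diagonal and entries in $[0,\frac32\,2^{-|i-l|/2}]$, so its row sums are less than $9$. Its entries differ from ${\rm Cov}(Z_i,Z_l)$ by $o(1)$, uniformly. Since
$b_i=o(\sqrt n)$ on $[0,\infty)$, the Lindeberg theorem shows that along any sequence of indices $Z_i$ is asymptotically standard normal, and that $Z_i$ and $Z_l$ are asymptotically independent if $|i-l|\ge\sqrt M$.
By Chebyshev's inequality the number $N$ of indices with $Z_i\ge1$ exceeds $0.15M$ with probability tending to one.
\medskip

\noindent{\bf The new function.} Let $\tilde\gamma$ equal $\gamma$ on $[w,\infty)$ and be linear with slope $\gamma'(w+)$ on $(-\infty,w]$. It is concave and $\tilde\gamma\ge\gamma$. Set
$\gamma^*:=\min(\gamma,\tilde\gamma+v)$. By concavity $\gamma'(w+)\le s_++o(1)$, while the slope of $\gamma$ to the left of $-w$ is at least $s_--o(1)$. So $\tilde\gamma+v-\gamma$ is at least
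$(s_--s_+-o(1))w>0$ at $-w$, and it grows further to the left. Thus $\gamma^*=\gamma+\Delta$, where $\Delta=0$ on $(-\infty,-w]$ and $\Delta=v$ on $[w,\infty)$. On $[-w,w]$ we have $v\le\Delta\le0$, and $\Delta$
is the minimum of $0$ and a convex function.

Since $e^\Delta-1\le\Delta+\Delta^2/2$,
$$
\Psi_n(\gamma^*)-\Psi_n(\gamma)\ \ge\ n\int\Delta\,d(F_n-G)-\frac n2\int\Delta^2g .
$$
The function $\Delta-v1_{[0,\infty)}$ is supported in $[-w,w]$ and has total variation $O(n^{-9/20})$. By (\ref{small}), replacing $\Delta$ by $v1_{[0,\infty)}$ changes the right side by
$O(n^{-9/20}\sqrt{nw\log n}+n^{1/10}w)=o(1)$. Finally,
\begin{gather*}
n\int_0^\infty v\,d(F_n-F)\ \ge\ \frac N{18},\qquad
\frac n2\int_0^\infty v^2g\ \le\ nf(0)\int_0^\infty v^2\ \le\ \frac{N}{36},\\
n\int_0^\infty v\,(f-g)\ \ge\ -C\sqrt{n\log n}\int_0^\infty|v|\ =\ -O\bigl(n^{-1/40}\sqrt{\log n}\bigr),
\end{gather*}
where the last line uses (\ref{below}). The gain is therefore at least $N/36-o(1)$, which exceeds $10^{-4}\log n$ with probability tending to one. $\Box$

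\subsection{Proof of Theorem~\ref{thm4}}

The bivariate MLE also maximizes $\Psi_n$, so (\ref{kkt}), (\ref{LK}) and (\ref{gain}) remain valid. We use the following consequence of the oracle inequality of Feng, Guntuboyina, Kim and Samworth~(2021).

\begin{Fact}\label{feng}
Let $f$ be a log-concave density on $\R^2$ whose logarithm is affine on each of finitely many polyhedra that subdivide $\R^2$ and have $\Gamma$ edges in total. Then $\Ex\,h^2(\fh,f)\le C\,\Gamma(\log n)^{C}/n$ for $n\ge3$ and a
universal constant $C$.
\end{Fact}

Let $m\sim n^{1/40}$ be even and let $\theta_1,\ldots,\theta_m$ be equally spaced unit vectors in cyclic order. Define $f=f_n=e^\phi$ by $\phi:=\min_j\phi_j$ and $\phi_j(x):=\log c_m-\langle\theta_j,x\rangle$, where the normalizing
constant $c_m$ tends to $1/(2\pi)$. Let $S_j$ be the cone on which $\phi=\phi_j$. Elementary trigonometry gives, for large $m$,
\begin{equation}\label{cone}
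\phi_j(x)-\phi(x)\ \ge\ {\rm dist}(x,S_j)/m .
\end{equation}
It suffices to consider $g=e^\gamma$ with $g(0)=f(0)$ and $\Lambda_n(g)\le m$. By Fact~\ref{feng} with $\Gamma=2m$ and by (\ref{LK}), with probability tending to one all such $g$ satisfy $h(g,f)\le2m/\sqrt n$.
We work on this event. The estimates below are uniform in $g$ and $j$.
\medskip

\noindent{\bf Pointwise bounds.} The function $\eta_j:=\gamma-\phi_j$ is concave and $\eta_j(0)=0$. Suppose that a disc with center $x$ and radius $r\ge m^{-2}$ lies in $S_j\cap\{|y|\le2\}$. By Chebyshev's inequality,
$|\eta_j|\le Cm/(r\sqrt n)$ on nine tenths of the disc. This subset contains a pair of points $x\pm z$ and a pair of points $x+z'/2$, $x+z'$. So concavity gives $|\eta_j(x)|\le3Cm/(r\sqrt n)$.

We use this twice. With $r=1/m$ it bounds $|\eta_j|$ on the disc of radius $1/m$ about $\theta_j$, and extrapolation gives
\begin{equation}\label{up}
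\eta_j(x)\le\epsilon\,(1+|x|)\quad\mbox{for all }x\in\R^2,\qquad\mbox{where }\epsilon:=C'm^3/\sqrt n .
\end{equation}
With $r=m^{-2}$ it gives $\eta_j\ge-\epsilon$ at all unit vectors in $S_j$ whose distance from the boundary of $S_j$ is at least $m^{-2}$. Since $\eta_j(0)=0$, this lower bound holds on the segments that join these vectors to the origin.
\medskip

\noindent{\bf Cutting by planes.} Let $\delta:=m^{-4}$, $N:=n\delta^2/m$ and $a:=1/(6\sqrt N)$. Then $m\epsilon/a\to0$ and $am^2/\delta\to0$. Set
$$
v_j(x):=a\bigl(1-\langle\theta_j,x\rangle/\delta\bigr),\qquad T_j:=S_j\cap\{v_j\ge0\},\qquad u_j:=(\eta_j+v_j)_+ .
$$
Then $\gamma-u_j=\min(\gamma,\phi_j-v_j)$ is concave, and the triangle $T_j$ satisfies $nF(T_j)\sim N/2$.

Given $x$, let $x'$ be the nearest point of $S_j$, $d:=|x-x'|$ and $s:=\langle\theta_j,x'\rangle\ge|x'|/2$. Apply (\ref{up}) for the cone that contains $x$, and use (\ref{cone}). For large $n$ this gives
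$$
(\eta_j+v_j)(x)\ \le\ \epsilon(1+|x|)-\frac dm+v_j(x)\ \le\ a+\epsilon-s\Bigl(\frac a\delta-2\epsilon\Bigr)-\frac d{2m}.
$$
So $u_j\le2a$, and $u_j$ vanishes outside the nonrandom set $T_j^+$ on which $d\le4am$ and $s\le\delta(a+\epsilon)/(a-2\epsilon\delta)$. This set lies within distance $o(\delta/m)$ of $T_j$, so its area is $(1+o(1))|T_j|$.
The pointwise bounds also show that $|u_j-v_j|\le2\epsilon=o(a)$ on all of $T_j$ except for a fraction $O(1/m)$.

Hence there is a nonrandom sequence $\zeta_n\to0$, which we take to be at least $1/m$, such that for every $y>0$ the convex sets $\{u_j>y\}$ and $T_j\cap\{v_j>y\}$ have a symmetric difference of area at most $\zeta_n|T_j|$.
Integrating over $y$ gives
$$
\Bigl|\,n\int(u_j-v_j1_{T_j})\,d(F_n-F)\Bigr|\ \le\ R_j:=2an\,\sup\bigl|(F_n-F)(A)-(F_n-F)(A')\bigr| ,
$$
where the supremum is over convex $A,A'\subset T_j^+$ with $|A\triangle A'|\le\zeta_n|T_j|$. An affine map that takes $T_j$ to a fixed triangle takes $T_j^+$ into a fixed square. So the convex subsets of $T_j^+$ have
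$L^2(F)$-bracketing entropy $O(\sqrt{F(T_j)}/t)$ at radius $t$. This bound and the maximal inequality for bounded classes (Corollary~2.7.9 and Lemma~3.4.2 in van der Vaart and Wellner, 1996) yield
$\Ex R_j=O(\zeta_n^{1/4}+(\zeta_nN)^{-1/2})\to0$.

On $T_j^+$ we have $e^{\phi_j-v_j}\ge(1-2a)f$. With $Z_j:=-6n\int_{T_j}v_j\,d(F_n-F)$ we obtain for large $n$
\begin{align*}
\Psi_n(\gamma-u_j)-\Psi_n(\gamma)&=-n\int u_j\,dF_n+n\int(e^{u_j}-1)\,e^{\phi_j-v_j}\\
&\ge-n\int u_j\,d(F_n-F)-4a^2nF(T_j^+)\ \ge\ \frac{Z_j}6-R_j-\frac1{12}.
\end{align*}
By the central limit theorem the $Z_j$ are asymptotically $N(0,1/12)$ and pairwise asymptotically independent. Let $\mathcal J$ be the set of even $j$ with $Z_j\ge1$ and $R_j\le1/24$. By the inequalities of Chebyshev and Markov,
there is a $c'>0$ such that $|\mathcal J|\ge c'm$ with probability tending to one. Each $j\in\mathcal J$ gives a gain of at least $1/24$.

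Now let $\gamma^*:=\gamma-\max_{j\in\mathcal J}u_j$, which is concave. The cones with even indices are separated by angles of at least $2\pi/m$. So the corresponding sets $T_j^+$ overlap only in a disc of radius $O(am^2)$ about the origin.
There $\sum_ju_j\le2am$, and $g$ is bounded by (\ref{up}). Hence $\Psi_n(\gamma^*)-\Psi_n(\gamma)$ differs from the sum of the individual gains by $O_p(na^3m^5)=O_p(m^{37/2}n^{-1/2})=o_p(1)$.
By (\ref{gain}), $\Lambda_n(g)\ge c'm/24-o_p(1)$. $\Box$

\subsection*{References}

\begin{description}
\item Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. {\sl Combin. Probab. Comput.} {\bf 20}, 651--682.
\item Balabdaoui, F., Rufibach, K. and Wellner, J. A. (2009). Limit distribution theory for maximum likelihood estimation of a log-concave density. {\sl Ann. Statist.} {\bf 37}, 1299--1331.
\item Banerjee, M. and Wellner, J. A. (2001). Likelihood ratio tests for monotone functions. {\sl Ann. Statist.} {\bf 29}, 1699--1731.
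\item Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. {\sl Ann. Statist.} {\bf 46}, 745--780.
\item Boucheron, S. and Massart, P. (2011). A high-dimensional Wilks phenomenon. {\sl Probab. Theory Related Fields} {\bf 150}, 405--433.
\item Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. {\sl Ann. Statist.} {\bf 41}, 722--750.
\item Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv preprint arXiv:2608.02507.
\item Datta, A., Mukherjee, S. and Sen, B. (2024). Optimal confidence bands for shape-restricted regression in multidimensions. arXiv preprint arXiv:2401.12753.
\item Deng, H., Han, Q. and Sen, B. (2020). Inference for local parameters in convexity constrained models. arXiv preprint arXiv:2006.10264.
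\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. {\sl Ann. Statist.} {\bf 19}, 633--667.
\item Doss, C. R. (2019). Concave regression: value-constrained estimation and likelihood ratio-based inference. {\sl Math. Program.} {\bf 174}, 5--39.
\item Doss, C. R. and Wellner, J. A. (2019). Inference for the mode of a log-concave density. {\sl Ann. Statist.} {\bf 47}, 2950--2976.
\item D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. {\sl Bernoulli} {\bf 9}, 423--449.
\item D\"umbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. {\sl Bernoulli} {\bf 15}, 40--68.
\item Feng, O. Y., Guntuboyina, A., Kim, A. K. H. and Samworth, R. J. (2021). Adaptation in multivariate log-concave density estimation. {\sl Ann. Statist.} {\bf 49}, 129--153.
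\item Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. {\sl Ann. Probab.} {\bf 11}, 328--345.
\item Gr\"unwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. {\sl J. R. Stat. Soc. Ser. B} {\bf 86}, 1091--1128.
\item Hengartner, N. W. and Stark, P. B. (1995). Finite-sample confidence envelopes for shape-restricted densities. {\sl Ann. Statist.} {\bf 23}, 525--550.
\item Kim, A. K. H., Guntuboyina, A. and Samworth, R. J. (2018). Adaptation in log-concave density estimation. {\sl Ann. Statist.} {\bf 46}, 2279--2306.
\item Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. {\sl Ann. Statist.} {\bf 44}, 2756--2779.
\item Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). {\sl Order Restricted Statistical Inference}. Wiley, Chichester.
\item Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. {\sl Trans. Amer. Math. Soc.} {\bf 82}, 323--339.
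\item van der Vaart, A. W. and Wellner, J. A. (1996). {\sl Weak Convergence and Empirical Processes}. Springer, New York.
\item Walther, G. (2002). Detecting the presence of mixing with multiscale maximum likelihood. {\sl J. Amer. Statist. Assoc.} {\bf 97}, 508--513.
\item Walther, G., Ali, A., Shen, X. and Boyd, S. (2022). Confidence bands for a log-concave density. {\sl J. Comput. Graph. Statist.} {\bf 31}, 1426--1438.
\end{description}

\end{document}
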